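# Working Sets of Nearly Linear Size for Spanning Tree and Directed Cut Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A working set algorithm is fast when its subproblems are small and few. We guarantee both properties for convex problems with spanning tree, arborescence, or directed cut constraints, even though exponentially many of these constraints can be active at one point. On a graph with $n$ vertices and $m$ arcs, our algorithm, ArborWS, replaces the cut constraints with a linear system of size $O(m\log n)$ and reduces the suboptimality gap by a constant factor per iteration. Exact formulations of the same constraints need nearly cubic size on complete graphs. The algorithm rests on a new structure theorem for near-minimum cuts in directed graphs. As a consequence, linear programs with cut constraints and $O(m)$ arbitrary side constraints can be solved to high accuracy in $O(m^{2.38})$ time. We also find minimum feedback arc sets in planar graphs in $n^{2+o(1)}$ time, improving a bound from 1993.

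## 1 Introduction

Many optimization problems require a fractional solution to connect the vertices of a graph. Dependency parsers optimize over arborescences (Martins et al., 2009), and tree-reweighted inference optimizes over spanning trees (Wainwright et al., 2005). In network design, the same constraints appear alongside capacities and degree bounds (Singh and Lau, 2007). Each of these problems has one constraint for every set of vertices.

Working set algorithms handle large families of constraints by solving a sequence of relaxations. With BlitzWS, Johnson and Guestrin (2018) showed how to choose each relaxation so that it guarantees a prescribed amount of progress. Their algorithm keeps a feasible iterate and preserves the problem inside an equivalence region next to it. Their theory controls the size of this region, but not the number of constraints that meet it. For this reason, it does not bound the running time.

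For connectivity constraints, the missing bound looks out of reach. A feasible iterate can have $2^{n-1}$ active constraints, and omitting any one of them can prevent all progress. Auxiliary variables give exact formulations of size $O(nm)$ (Wong, 1984; Martin, 1991). On complete graphs this is nearly optimal, by the near-cubic lower bound of Pelleriti and Pokutta (2026).

We propose ArborWS, which obtains constant-factor progress from relaxations of size $O(m\log n)$. The guarantee holds at every feasible point and for every convex objective. It involves no condition number and no strong convexity.

The main ingredient is a theorem about directed graphs. We show that all near-minimum rooted cuts are captured by a collection of single-commodity flow problems in which each vertex takes part $O(\log n)$ times. Gabow (1995) found such a structure for cuts that are exactly minimum. His argument uses closure under unions and intersections, which near-minimum cuts lack.

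Combined with interior point methods, ArborWS improves several running times. We state them here for polynomially bounded data and inverse polynomial accuracy.

| Problem | Best prior bound known to us | ArborWS |
|---|---|---|
| Cut constraints with $O(m)$ linear side constraints | $\tilde O(m^3)$ | $O(m^{2.38})$ |
| Degree-bounded spanning tree relaxation | $\tilde O(n^3)$ | $\min\{m^{2.38},\ n^{2+o(1)}\sqrt m\}$ |
| Minimum-weight dijoin (exact) | $\tilde O(\min\{\sqrt m,n^{2/3}\}\,nm)$ | $\min\{m^{2.38},\ n^{2+o(1)}\sqrt m\}$ |
| Planar feedback arc set (exact) | $\tilde O(n^{2.5})$ | $n^{2+o(1)}$ |

In §2, we define ArborWS and state its guarantees. In §3, we develop the structure theorem. In §4, we allow approximate subproblem solutions and bound the running time. In §5, we consider matching and Steiner constraints, and we conclude in §6. Longer proofs appear in the appendices.

## 2 ArborWS for problems with cut constraints

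This section presents the algorithm with exact subproblem solutions.

### 2.1 Problem formulation

Let $G$ be a directed graph with root $r$, a set $V$ of $n\ge2$ other vertices, and a set $E$ of $m$ arcs. We assume every vertex is reachable from $r$. For $x\in\mathbb R^E$ and $S\subseteq V$, let $\rho_x(S)$ be the sum of $x_e$ over the arcs that enter $S$. Define

$$
\mathcal P=\{x\ge0 \mid \rho_x(S)\ge1\ \text{ for all nonempty } S\subseteq V\}.
$$

Given a compact convex set $\mathcal X$ and a continuous convex function $\psi$, we solve

$$
\text{minimize }\ \psi(x)\quad\text{subject to }\ x\in\mathcal X\cap\mathcal P. \tag{P}
$$

Arcs into $r$ appear in no cut constraint, so they can serve as extra variables. The formulation includes the following cases.

- *Arborescences.* Adding the equation $\sum_e x_e=n$ to $\mathcal P$ gives the convex hull of the spanning arborescences rooted at $r$ (Edmonds, 1967).
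- *Spanning trees.* Replace each edge of an undirected graph with two opposite arcs. The spanning tree polytope is the image of the arborescence polytope under $x\mapsto(x_{uv}+x_{vu})_{uv}$.
- *Strong connectivity.* Impose the cut constraints of both $G$ and its reverse. Our results hold for any constant number of rooted graphs on the same variables, since we can relax each graph separately.

We often use the fact that cuts are submodular. For $x\ge0$,

$$
\rho_x(S\cup S')+\rho_x(S\cap S')\le\rho_x(S)+\rho_x(S'). \tag{1}
$$

### 2.2 Guaranteeing progress with local relaxations

We take two ideas from BlitzWS: a feasible iterate $y$, and a subproblem that is exact in a region near $y$. The following definition isolates what we need from the subproblem.

**Definition 2.1.** Let $y$ belong to a polyhedron $\mathcal P$, and let $\xi\in(0,1]$. A polyhedron $\mathcal Q$ is a *$\xi$-local relaxation of $\mathcal P$ at $y$* if

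$$
\mathcal P\subseteq\mathcal Q\qquad\text{and}\qquad(1-\xi)y+\xi x\in\mathcal P\ \text{ for all }x\in\mathcal Q .
$$

It has *size* at most $N$ if it is the projection of a linear system with at most $N$ variables, constraints, and nonzero coefficients.

Minimizing over $\mathcal Q$ gives a lower bound on the optimal value. A step of length $\xi$ toward the minimizer stays feasible and closes a $\xi$ fraction of the gap.

Selecting a short list of cut constraints does not give a local relaxation. Consider the complete directed graph, and fix $h\in V$. Let $y$ equal one on the arc $(r,h)$ and on the arcs from $h$ to the rest of $V$, and zero elsewhere. All $2^{n-1}$ sets $S\ni h$ are active at $y$. For such an $S$, let $x$ be zero on the arcs entering $S$ and one elsewhere. This point violates only the constraint for $S$, and every step from $y$ toward it is infeasible.

### 2.3 Representing working sets with flows

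An element of our working set is a pair $(a,A)$ with $a\in A\subseteq V$. We call $a$ the *anchor* and $A$ the *region*. The pair *covers* every set $S$ with $a\in S\subseteq A$.

One flow enforces all constraints that a pair covers. Let $E_A$ be the set of arcs with head in $A$, and consider the following system in $f\in\mathbb R^{E_A}$:

$$
0\le f_e\le x_e\quad(e\in E_A),\qquad
\sum_{e\in E_A\text{ into }v}f_e-\sum_{e\in E_A\text{ out of }v}f_e=\mathbb 1[v=a]\quad(v\in A). \tag{2}
$$

It describes a unit flow to $a$ after all vertices outside $A$ are merged into a source. By the max-flow min-cut theorem, (2) is solvable for $x\ge0$ exactly when $\rho_x(S)\ge1$ for every covered set $S$.

Call a nonempty set $S\subseteq V$ *nearly active* at $y$ if $\rho_y(S)<65/64$. A list $\mathcal W$ of pairs is a *cover at $y$* if each nearly active set is covered by some pair. The *overlap* of $\mathcal W$ is the largest number of its regions that contain one vertex. Let $\mathcal Q(\mathcal W)$ be the set of $x\ge0$ for which (2) is solvable for every pair in $\mathcal W$.

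**Lemma 2.2.** *If $\mathcal W$ is a cover at $y\in\mathcal P$ with overlap at most $K\ge1$, then $\mathcal Q(\mathcal W)$ is a $\frac1{65}$-local relaxation of $\mathcal P$ at $y$ of size $O(Km)$.*

*Proof.* Each arc appears in at most $K$ systems (2), which gives the size. Clearly $\mathcal P\subseteq\mathcal Q(\mathcal W)$. Take $x\in\mathcal Q(\mathcal W)$ and let $y'=\frac{64}{65}y+\frac1{65}x$. If $S$ is covered, both $x$ and $y$ satisfy its constraint, so $y'$ does too. Otherwise $\rho_{y'}(S)\ge\frac{64}{65}\rho_y(S)\ge1$. ∎

In the language of BlitzWS, the equivalence region is the shifted orthant $\{x \mid x\ge\frac{64}{65}y\}$. Our main result is that covers with small overlap always exist.

**Theorem 2.3 (Covering nearly active cuts).** *Every $y\in\mathcal P$ has a cover with overlap at most $64(1+\log_{5/4}n)$. Such a cover can be found deterministically with $O(n\log n)$ maximum flow computations on graphs with $O(m)$ arcs.*

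We prove Theorem 2.3 in §3. The logarithm is necessary. On a directed path from $r$ with $y=\mathbf 1$, every interval is active. A pair $(a,A)$ covers at most $\ell$ intervals of length $\ell$, and none if $\ell>|A|$. Weighting each interval by $1/\ell$ shows that the sizes of the regions sum to at least $\sum_{\ell=1}^n(n-\ell+1)/\ell=\Omega(n\log n)$.

Lifting a point of the spanning tree polytope to the arborescence polytope, relaxing there, and projecting back gives the following.

**Corollary 2.4.** *The spanning tree and arborescence polytopes have $\frac1{65}$-local relaxations of size $O(m\log n)$ at each of their points.*

### 2.4 ArborWS definition and convergence guarantee

> **Algorithm 1: ArborWS for solving (P)**
>
> **input** $y_0\in\mathcal X\cap\mathcal P$
>
> **for** $t=1,\dots,T$:
> 1. $\mathcal W_t\leftarrow$ the cover at $y_{t-1}$ from Theorem 2.3
> 2. $x_t\leftarrow\operatorname{argmin}\{\psi(x)\mid x\in\mathcal X\cap\mathcal Q(\mathcal W_t)\}$
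> 3. $y_t\leftarrow\operatorname{argmin}\{\psi(x)\mid x\in[y_{t-1},x_t]\cap\mathcal P\}$
>
> **return** $y_T$

Let $\psi^\star$ be the optimal value of (P). Define the lower bounds $\beta_t=\max_{s\le t}\psi(x_s)$ and $\beta_0=\beta_1$, and the gaps $\Delta_t=\psi(y_t)-\beta_t$.

**Theorem 2.5 (Progress and subproblem size).** *Each subproblem of Algorithm 1 replaces the cut constraints with a system of size $O(m\log n)$, and*

$$
\psi(y_T)-\psi^\star\le\Delta_T\le(64/65)^T\Delta_0 .
$$

*Proof.* The size follows from Lemma 2.2 and Theorem 2.3. Each subproblem is a relaxation, so $\beta_t\le\psi^\star$. By Lemma 2.2, the line search may select $\frac{64}{65}y_{t-1}+\frac1{65}x_t$. Convexity then gives $\psi(y_t)\le\frac{64}{65}\psi(y_{t-1})+\frac1{65}\beta_t$. Subtracting $\beta_t$ and using $\beta_t\ge\beta_{t-1}$ yields $\Delta_t\le\frac{64}{65}\Delta_{t-1}$. ∎

## 3 Covering nearly active cuts

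Throughout this section, we fix $y\in\mathcal P$ and treat its entries as capacities.

Suppose that $\ell$ nearly active sets share a vertex. By (1), their union has cut value below $1+\ell/64$. Now suppose the sets contain distinct anchors, and that these anchors can all receive $1/32$ units of flow at once from outside the union. Then the cut value is at least $\ell/32$, which forces $\ell<64$.

Thus simultaneous flows limit overlap. The root alone cannot supply every anchor, so we promote some vertices to sources. The sets that contain a promoted vertex must then be covered separately, with the promoted vertices as anchors. The difficulty is to show that few sources suffice.

### 3.1 Finding one useful source

In a directed graph, a vertex that can receive a unit of flow may be unable to send any. The first lemma shows that some vertex can send a full unit. For a vector $p$ on the vertices, we write $p(S)=\sum_{v\in S}p_v$.

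**Lemma 3.1 (One vertex sends a unit of flow).** *Consider a directed graph on a nonempty vertex set $Z$ with capacities $z\ge0$. Let $p,q\in\mathbb R_{\ge0}^Z$ satisfy $q(Z)\ge p(Z)$ and*

$$
\rho_z(S)+p(S)\ge1\quad\text{for all nonempty }S\subseteq Z .
$$

*Then some vertex of $Z$ can send one unit of flow so that each $v\in Z$ absorbs at most $q_v$.*

The sender may absorb part of its own flow. We prove Lemma 3.1 in Appendix A.

### 3.2 Shrinking the set of anchors

Given a nonempty set $U\subseteq V$, place demand $\mu_v=1/8$ on each $v\in U$ and zero demand elsewhere. For $R\subseteq V$, let $F(R)$ be the largest total demand that a flow from the sources $R\cup\{r\}$ can satisfy. Equivalently,

$$
F(R)=\min_{S\subseteq V\setminus R}\big[\rho_y(S)+\mu(V\setminus S)\big]. \tag{3}
$$

> **Algorithm 2: shrink$(U)$**
>
> 1. Start with $R=\emptyset$. Examine each $s\in V$ once, and add it to $R$ if $F(R\cup\{s\})\ge F(R)+1$.
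> 2. Compute a flow of value $F(R)$. Let $p_v$ be the amount that $v$ absorbs.
> 3. Return $U'=R\cup\{v\in U\mid p_v<1/32\}$.

The set $U'$ need not be a subset of $U$. Applying Lemma 3.1 in the residual graph gives the following result, which we prove in Appendix B.

**Lemma 3.2 (Few sources supply all anchors).** *Algorithm 2 returns a set with $|U'|<\frac45|U|$ and*

$$
\rho_y(S)\ge\tfrac1{32}|S\cap U|\quad\text{for all }S\subseteq V\setminus U'. \tag{4}
$$

### 3.3 Assigning regions to anchors

Given $U$ and $U'$, we assign a set of labels $\Lambda(w)\subseteq U$ to each vertex $w$. Define

$$
h(C)=\rho_y(C)-\tfrac1{64}|C\cap U| .
$$

For $w\notin U'$, let $C_w$ minimize $h(C)$ subject to $w\in C\subseteq V\setminus U'$. This is a minimum cut between $U'\cup\{r\}$ and $w$, after adding an arc of capacity $1/64$ from each vertex of $U$ to $w$. If $h(C_w)<1$, set $\Lambda(w)=C_w\cap U$. For all other vertices, set $\Lambda(w)=\emptyset$.

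**Lemma 3.3 (Few labels suffice).** *Each vertex has fewer than $64$ labels. If $S$ is nearly active and disjoint from $U'$, then $S\cap U\subseteq\Lambda(w)$ for every $w\in S$.*

We prove Lemma 3.3 in Appendix C.

*Proof of Theorem 2.3.* Let $U_0=V$, and let $U_{j+1}=\operatorname{shrink}(U_j)$ while $U_j$ is nonempty. By Lemma 3.2, at most $1+\log_{5/4}n$ of these sets are nonempty. For each such level $j$, compute labels $\Lambda_j$ from $U_j$ and $U_{j+1}$. For $a\in U_j$, define

$$
A_{j,a}=\{w\in V\mid a\in\Lambda_j(w)\}.
$$

The cover consists of the pairs $(a,A_{j,a})$ with $a\in A_{j,a}$. Each vertex lies in fewer than 64 regions per level, and each level uses $O(n)$ maximum flows.

Let $S$ be nearly active. Take the largest $j$ for which $S$ meets $U_j$, and choose $a\in S\cap U_j$. Since $S$ is disjoint from $U_{j+1}$, Lemma 3.3 gives $a\in S\subseteq A_{j,a}$. ∎

### 3.4 Relation to prior representations of cuts

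The sets with $\rho_y(S)=1$ form an intersecting family: if two members meet, their union and intersection are also members. Gabow (1995) showed that such families have centroids, and recursing on centroids covers these sets with logarithmic overlap. Covering only the active sets, however, guarantees no particular step length. For nearly active sets, slack accumulates with each union, and the centroid argument no longer applies.

Undirected graphs have only polynomially many near-minimum cuts (Karger and Stein, 1996), and algorithms for undirected cut constraints exploit the structure of these cuts (see Koh et al., 2025). The example in §2.2 shows that directed graphs admit no such count.

Regions of small total size also underlie the isolating cuts of Li and Panigrahi (2020) and the approximate directed cut algorithms of Mosenzon (2025) and Quanrud (2025). Quanrud obtains an inequality similar to (4) by adding light arcs from the root. That perturbation suffices for finding one approximately minimum cut. We must cover every near-minimum cut, and we choose sources instead. Greedy selection for a submodular objective is classical (Wolsey, 1982). Lemma 3.1 is what bounds the number of sources here.

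## 4 Solving linear programs with ArborWS

We now consider a feasible linear program with $k$ side constraints:

$$
\text{minimize }\ \langle c,x\rangle\quad\text{subject to }\ Bx=b,\quad x\le u,\quad x\in\mathcal P. \tag{PL}
$$

Here $\mathcal P$ may combine a constant number of rooted graphs. We assume that the entries of $B$, $b$, and $c$ have absolute value at most $M$, and that $1/M\le u_e\le M$. Running times count arithmetic operations.

For $\epsilon\in(0,\frac12]$, an *$\epsilon$-solution* is a point $x\in\mathcal P$ with

$$
\langle c,x\rangle\le\mathrm{OPT}+\epsilon,\qquad\|Bx-b\|_1\le\epsilon,\qquad x\le u+\epsilon\mathbf 1 .
$$

Such a point satisfies every cut constraint exactly. We write $L=\log((m+k)M/\epsilon)$.

### 4.1 Allowing approximate subproblem solutions

We make three changes to Algorithm 1.

1. We start from $y_0=\mathbf 1$. This point need not satisfy the side constraints, because its weight in $y_t$ decays geometrically.
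2. We compute each cover at a rounded copy of $y_{t-1}$, so that the maximum flow problems have small integer capacities.
3. We solve each subproblem to a tolerance $\gamma$ and replace the line search with the update

$$
y_t=\tfrac{128}{129}\,y_{t-1}+\tfrac1{129}\,(x_t+\gamma\mathbf 1). \tag{5}
$$

Each vertex contributes $O(\log n)$ conservation equations to a subproblem, and each arc interacts only with the equations at its endpoints. The subproblem therefore inherits the sparsity pattern of the graph, which a solver can exploit.

**Theorem 4.1 (Running time of ArborWS).** *ArborWS finds an $\epsilon$-solution of (PL) by solving $O(L)$ linear programs with $O(m\log n+k)$ variables. It can be implemented within each of the following bounds.*

1. *In general, $O((m+k)^{2.38}L^2)$ expected time.*
2. *If $k=O(n)$, $m=O(n^2)$, and each column of $B$ has $O(1)$ nonzero entries, $n^{2+o(1)}\sqrt m\,L^2$ time.*
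3. *If $k=0$ and the rooted graphs are a planar graph and its reverse, $m^{2+o(1)}L^2$ time.*

We prove Theorem 4.1 in Appendix D. The first two bounds apply to the degree-bounded spanning tree relaxation, with one slack variable per degree bound.

### 4.2 Example: dijoins and feedback arc sets

In a weakly connected directed graph, a *dicut* is the set of arcs leaving a nonempty proper vertex set that no arc enters. A *dijoin* is a set of arcs that meets every dicut. A *feedback arc set* is a set of arcs that meets every directed cycle. Planar duality exchanges dijoins and feedback arc sets.

**Corollary 4.2.** *Consider a weakly connected simple directed graph with integer weights in $[0,M]$. With probability at least $3/4$, we can find a minimum-weight dijoin in expected time*

$$
O\big(\min\{m^{2.38},\ n^{2+o(1)}\sqrt m\}\cdot\log^2(nM)\big).
$$

*If the graph is planar, we can find a minimum-weight feedback arc set with the same probability in $n^{2+o(1)}\log^2(nM)$ time.*

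We prove Corollary 4.2 in Appendix E.

### 4.3 Relation to prior algorithms

For general instances of (PL), the best prior bound we know comes from cutting plane methods. The method of Jiang et al. (2020) uses $O(mL)$ separation calls and $O(m^3L)$ further operations.

With one rooted graph and no capacities, that method can instead be run on the $k$ Lagrange multipliers, using a minimum arborescence oracle. This costs $\tilde O((km+k^3)L)$, which remains preferable for small $k$. For degree bounds it costs $\tilde O(n^3L)$. At inverse polynomial accuracy, Theorem 4.1 is polynomially faster when $m\le n^{2-\Omega(1)}$ and has the same exponent on complete graphs. Our dependence on $L$ is quadratic rather than linear.

Gabow (1993) computes minimum-weight dijoins in $O(\min\{\sqrt m,n^{2/3}\}\,nm\log(nM))$ time. This gives $O(n^{2.5}\log(nM))$ for planar feedback arc sets. For polynomially bounded weights, Corollary 4.2 improves the exponent at every density.

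Stepping from a feasible point toward the solution of a relaxation is an old technique, used for example in the in-out method of Ben-Ameur and Neto (2007). Our contribution is a small relaxation for which the step length is a universal constant.

## 5 Local relaxations for other constraints

Two further examples indicate how far the approach extends. The first is the perfect matching polytope, whose exact formulations have exponential size (Rothvoß, 2017). Ventura and Eisenbrand (2003) gave a compact description of the constraints that are active at one perfect matching. Intersecting several descriptions of this kind gives a local relaxation.

**Proposition 5.1 (Matchings).** *The perfect matching polytope of a graph with $n$ vertices and $m$ edges has a $\frac23$-local relaxation of size $O(nm^2)$ at each of its points.*

The second example is negative. *Steiner* cut constraints require $\rho_x(S)\ge1$ only for sets $S$ that contain a designated terminal.

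**Proposition 5.2 (Steiner cuts).** *For every rooted graph $G$, there is a Steiner instance with $2n+1$ vertices and $m+2n$ arcs, and a feasible point $y$, with the following property. For each $\xi>0$, every $\xi$-local relaxation at $y$ yields an exact formulation of $\mathcal P$ when $2n$ of its variables are fixed.*

By the lower bound of Pelleriti and Pokutta (2026), these relaxations need nearly cubic size when $G$ is complete. Requiring every vertex to be connected to the root is therefore essential to our size guarantee. We prove both propositions in Appendix F.

## 6 Discussion

For spanning tree and directed cut constraints, we bounded both the progress and the subproblem size of a working set algorithm. Exact formulations of these constraints are large, but a constant fraction of the remaining progress is always available from a formulation of nearly linear size. This difference leads to faster algorithms for several classical problems.

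Our results are theoretical. We have not implemented ArborWS or tried to optimize its constants. Two questions remain open. The first is whether a cover can be computed with polylogarithmically many maximum flows, which would reduce (PL) to explicit linear programming in almost linear time. The second is whether the matching polytope has local relaxations of nearly linear size.

## Appendix A. Proof of Lemma 3.1

Let $\operatorname{out}(H)$ be the capacity of the arcs leaving $H\subseteq Z$. Suppose no vertex can send a unit of flow. By the max-flow min-cut theorem, each vertex then lies in a set $H$ with

$$
\operatorname{out}(H)+q(H)<1 .
$$

Among these sets, choose an inclusion-minimal family $H_1,\dots,H_\ell$ whose union is $Z$. Define

$$
S_i=H_i\setminus\bigcup_{j\ne i}H_j .
$$

The sets $S_i$ are disjoint, and they are nonempty by minimality.

Consider an arc $(v,w)$ that enters $S_i$. Every vertex outside $S_i$ belongs to some $H_j$ with $j\ne i$. For such a set containing $v$, we have $w\notin H_j$, so the arc leaves $H_j$. An arc enters at most one of the sets $S_i$. Hence $\sum_i\rho_z(S_i)\le\sum_j\operatorname{out}(H_j)$.

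We also have $\sum_ip(S_i)\le p(Z)\le q(Z)\le\sum_jq(H_j)$. Therefore

$$
\ell\le\sum_{i=1}^\ell\big[\rho_z(S_i)+p(S_i)\big]\le\sum_{j=1}^\ell\big[\operatorname{out}(H_j)+q(H_j)\big]<\ell,
$$

a contradiction. ∎

## Appendix B. Proof of Lemma 3.2

**No remaining vertex increases the flow by one.** If $S_1$ avoids $R_1$ and $S_2$ avoids $R_2$, then $S_1\cap S_2$ avoids $R_1\cup R_2$ and $S_1\cup S_2$ avoids $R_1\cap R_2$. Together with (1) and (3), this shows that $F$ is submodular. The gain from a rejected vertex therefore cannot increase later. For the final set $R$,

$$
F(R\cup\{s\})<F(R)+1\quad\text{for all }s\notin R. \tag{6}
$$

Each accepted vertex increased $F$ by at least one, and $0\le F\le\mu(V)$. Thus $|R|\le\mu(V)=|U|/8$.

**More than half of the demand is satisfied.** Let $f$ be the flow from step 2, so that $p\le\mu$ and $p(V)=F(R)$. Let $z$ denote the residual capacities: arc $e$ has capacity $y_e-f_e$, and its reverse has capacity $f_e$. A set $S\subseteq V\setminus R$ contains no source, so its net inflow is $p(S)$. This gives

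$$
\rho_z(S)=\rho_y(S)-p(S)\quad\text{for all }S\subseteq V\setminus R. \tag{7}
$$

Let $Z$ attain the minimum in (3), and let $q=\mu-p$. Combining $p(V)=\rho_y(Z)+\mu(V\setminus Z)$ with (7) yields

$$
\rho_z(Z)+q(V\setminus Z)=0 .
$$

Both terms are nonnegative. Hence no residual capacity enters $Z$, and $q$ vanishes outside $Z$.

Suppose that $p(V)\le\mu(V)/2$. Then $q(Z)=q(V)\ge\mu(V)/2\ge p(Z)$, and in particular $Z$ is nonempty. For every nonempty $S\subseteq Z$, all residual capacity entering $S$ comes from within $Z$, and (7) gives

$$
\rho_z(S)+p(S)=\rho_y(S)\ge1 .
$$

Lemma 3.1 thus applies to the residual graph induced on $Z$. Some $s\in Z$ can send one unit of residual flow into the unmet demands $q$. Adding this flow to $f$ shows that $F(R\cup\{s\})\ge F(R)+1$, which contradicts (6). We conclude that $p(V)>\mu(V)/2=|U|/16$.

**The returned set has both properties.** Let $\nu$ be the number of $v\in U$ with $p_v\ge1/32$. Then

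$$
\frac{|U|}{16}<p(V)\le\frac\nu8+\frac{|U|-\nu}{32},
$$

so $\nu>|U|/3$. It follows that $|U'|<\frac18|U|+\frac23|U|<\frac45|U|$.

If $S\subseteq V\setminus U'$, then $S$ avoids $R$, and each $v\in S\cap U$ has $p_v\ge1/32$. By (7), $\rho_y(S)\ge p(S)\ge|S\cap U|/32$. ∎

## Appendix C. Proof of Lemma 3.3

If $\Lambda(w)$ is nonempty, then (4) gives

$$
1>h(C_w)\ge\left(\tfrac1{32}-\tfrac1{64}\right)|C_w\cap U| .
$$

Thus $|\Lambda(w)|<64$.

Now let $S$ be nearly active and disjoint from $U'$. Take $w\in S$ and $a\in S\cap U$. The set $S$ is a candidate in the definition of $C_w$, so

$$
h(C_w)\le h(S)\le\rho_y(S)-\tfrac1{64}<1 .
$$

Hence $\Lambda(w)=C_w\cap U$, and it remains to show that $a\in C_w$.

The set $C_w\cap S$ contains $w$, so $\rho_y(C_w\cap S)\ge1$. By (1),

$$
\rho_y(C_w\cup S)\le\rho_y(C_w)+\rho_y(S)-1<\rho_y(C_w)+\tfrac1{64}.
$$

If $a\notin C_w$, then $C_w\cup S$ contains at least one more vertex of $U$ than $C_w$ does. This gives $h(C_w\cup S)<h(C_w)$. Since $C_w\cup S$ is also a candidate, this contradicts the choice of $C_w$. ∎

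## Appendix D. Proof of Theorem 4.1

We use three known results. The last two concern a program $\min\{\langle\tilde c,z\rangle\mid\mathbf Az=\tilde b,\ z\ge0\}$ with $N$ variables and full row rank. We assume that its data and feasible points are bounded entrywise by $\Gamma$, and that some feasible point has all entries at least $1/\Gamma$.

- **(F1)** A maximum flow with polynomially bounded integer capacities can be computed deterministically in $m^{1+o(1)}$ time (van den Brand et al., 2023).
- **(F2)** In expected time $O(N^{2.375}\log(N\Gamma/\delta))$, one can find $z\ge0$ with $\|\mathbf Az-\tilde b\|_1\le\delta$ and objective at most $\delta$ above the optimum (Cohen et al., 2021).
- **(F3)** The robust interior point method finds a feasible point with objective at most $\delta$ above the optimum in $O(\sqrt N\log(N\Gamma/\delta))$ steps. Each step solves a system in $\mathbf A\Theta\mathbf A^\top$, with $\Theta$ positive and diagonal, and does nearly linear further work. At a step whose index is an odd multiple of $2^\ell$, only $\tilde O(4^\ell)$ entries of $\Theta$ change. The method has two phases, and the first duplicates the columns of $\mathbf A$ and adds one dense row with a slack variable (Lee and Vempala, 2021).

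Set $\gamma=\epsilon/(3(k+1)mM)$, and choose $T=O(L)$ so that $(128/129)^T\le\gamma/M$.

### D.1 Forming each subproblem

Suppose $y=y_{t-1}$ belongs to $\mathcal P$, as $y_0=\mathbf 1$ does. Define

$$
\hat y_e=\min\Big\{1,\ \frac{\lceil128m\,y_e\rceil}{128m}\Big\}.
$$

Rounding up and capping at one both preserve the cut constraints, so $\hat y\in\mathcal P$. We compute a cover at $\hat y$. After scaling by $128m$, all capacities in §3 are polynomially bounded integers. By (F1), this takes $nm^{1+o(1)}$ time. Every uncovered nonempty set satisfies

$$
\rho_y(S)\ge\rho_{\hat y}(S)-\tfrac1{128}\ge\tfrac{129}{128}. \tag{8}
$$

Write each capacity constraint of (2) as $f_e+g_e=x_e$. The subproblem consists of these equations, the conservation equations, and $Bx=b$, over the box $0\le x\le u$, $0\le f,g\le M$. Its optimal value is at most $\mathrm{OPT}$. We seek a point of the box with cost at most $\mathrm{OPT}+\gamma$ whose equation residuals have $\ell_1$ norm at most $\gamma$.

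To meet the hypotheses of the solvers, add a term $\sigma^+-\sigma^-$ to each equation. Give each new variable the cost $2(2mM^2+1)/\gamma$ and the range $[0,M']$. We choose $M'$, polynomial in $(m+k)M$, so that the center of the box extends to a solution with all new variables in $[1,M'-1]$. Finally, convert all upper bounds to equations with slack variables. The resulting program has full row rank, $N=O(m\log n+k)$, and $\log\Gamma=O(L)$.

Since $|\langle c,x\rangle|\le mM^2$ on the box, any feasible point with penalized cost at most $\mathrm{OPT}+\gamma/2$ has total residual at most $\gamma/2$ in the original equations. Thus (F3) returns the desired point. So does (F2), if we take $\delta$ polynomially smaller and clip the output to the box. In both cases $\log(1/\delta)=O(L)$.

### D.2 Accuracy of the final iterate

Let $S$ be covered by a pair $(a,A)$. Summing that pair's conservation equations over $S$, and then using its capacity equations on the arcs entering $S$, gives $\rho_{x_t}(S)\ge1-\gamma$. At least one arc enters $S$, so $x_t+\gamma\mathbf 1$ satisfies the constraint for $S$. Together with (8) for uncovered sets, this shows that the update (5) keeps $y_t$ in $\mathcal P$.

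Unrolling (5) gives

$$
y_T=\theta\mathbf 1+(1-\theta)(\bar x+\gamma\mathbf 1),\qquad\theta=(128/129)^T,
$$

where $\bar x$ is a convex combination of $x_1,\dots,x_T$. This point satisfies $0\le\bar x\le u$, $\|B\bar x-b\|_1\le\gamma$, and $\langle c,\bar x\rangle\le\mathrm{OPT}+\gamma$. Also $\|y_T-\bar x\|_\infty\le\theta M+\gamma\le2\gamma$. Hence

$$
\|By_T-b\|_1\le\gamma+2\gamma kmM,\qquad\langle c,y_T\rangle\le\mathrm{OPT}+\gamma+2\gamma mM,\qquad y_T\le u+2\gamma\mathbf 1 .
$$

By the choice of $\gamma$, $y_T$ is an $\epsilon$-solution.

### D.3 Time required to solve each subproblem

There are $O(L)$ subproblems. In each of the three cases, the claimed bound dominates the cost $nm^{1+o(1)}L$ of the covers. The first bound follows from (F2).

For the other two, we use (F3). Call the side constraints, the conservation equations, and the solver's extra row *global*. There are $D=O(n\log n)$ global rows. Group the columns into blocks, with one block for the variables of each arc and one for the penalty and slack variables of each global row. Every other row involves a single block.

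Each block has $O(\log n)$ columns and meets $O(\log n)$ rows. Eliminating the nonglobal rows from $\mathbf A\Theta\mathbf A^\top$ therefore takes $\tilde O(m)$ time. It leaves a positive definite $D\times D$ matrix $\Sigma$, which is a sum of one term per block. Each term depends only on that block's entries of $\Theta$ and is supported on $O(\log n)$ rows and columns.

*Second bound.* We maintain $\Sigma^{-1}$ explicitly, so each system costs $\tilde O(m+D^2)=\tilde O(n^2)$. At an odd multiple of $2^\ell$, the matrix $\Sigma$ receives an explicitly factored update of rank $\kappa=\tilde O(4^\ell)$.

If $\kappa\le D$, the Woodbury identity and fast matrix multiplication update the inverse in $O(D^2\kappa^{0.38})$ time. Otherwise we recompute it in $\tilde O(D^{2.38})$ time. In either case the cost is $\tilde O(D^2\,2^{0.76\ell})$. At most a $2^{-\ell}$ fraction of the steps incur this cost, so the amortized cost per step is $\tilde O(n^2)$. Including the initial inversions, each subproblem takes $\tilde O(n^2\sqrt m\,L)$ time.

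*Third bound.* Apart from the solver's extra row, $\Sigma$ has $O(\log n)$ rows per vertex. Two of these rows interact only if their vertices are equal or adjacent. Nested dissection solves a positive definite system with planar sparsity in $O(n^{3/2})$ operations (Lipton et al., 1979). Applied to blocks of order $O(\log n)$, with the extra row eliminated last, it takes $\tilde O(n^{3/2})$ time. Each subproblem takes $\tilde O(\sqrt m\,(m+n^{3/2})L)=\tilde O(m^2L)$ time. ∎

## Appendix E. Proof of Corollary 4.2

Replace each weight $w_e$ with $w'_e=5m^2w_e+\zeta_e$, where the $\zeta_e$ are independent and uniform in $\{1,\dots,4m\}$. Any dijoin that is optimal for $w'$ is optimal for $w$. By the isolation lemma (Mulmuley et al., 1987), the optimal dijoin $J^\star$ for $w'$ is unique with probability at least $3/4$. Assume that it is.

Form $G$ by giving each original arc cost zero and adding its reverse with cost $w'_e$. Set $u=\mathbf 1$, choose any root, and impose the cut constraints of $G$ and of its reverse. Together, these require a unit of capacity to enter every nonempty proper vertex set.

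Every dijoin gives a feasible point of the same cost, with value one on all original arcs. Conversely, let $x$ satisfy the cut constraints, and let $x'$ be its restriction to the added arcs. Then $x'$ has total value at least one on every dicut. By the theorem of Lucchesi and Younger (1978), any such nonnegative vector has the form

$$
x'=\sum_J\lambda_J\mathbf 1_J+\eta,
$$

where $\lambda$ is a probability distribution on dijoins and $\eta\ge0$. In particular, $\mathrm{OPT}=w'(J^\star)$.

Apply Theorem 4.1 with $\epsilon=1/4$. The weights $w'$ are positive integers, so the output satisfies

$$
\mathrm{OPT}+\tfrac14\ge\langle w',x'\rangle\ge\mathrm{OPT}+(1-\lambda_{J^\star})+\|\eta\|_1 .
$$

Thus $\|x'-\mathbf 1_{J^\star}\|_\infty\le1/4$, and rounding recovers $J^\star$. The running time follows from the first two bounds of Theorem 4.1.

For a planar input, we apply the same reduction to the planar dual, which has $O(n)$ arcs, and use the third bound. That bound does not require the graph to be simple. ∎

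## Appendix F. Proofs of Propositions 5.1 and 5.2

*Proof of Proposition 5.1.* Let $\delta(S)$ be the set of edges with exactly one endpoint in $S$. The polytope is described by $x\ge0$, the degree equations, and $x(\delta(S))\ge1$ for all sets $S$ of odd size (Edmonds, 1965). Write $y$ as a convex combination of at most $m+1$ perfect matchings.

For each of these matchings $J$ and each edge $vw\in J$, contract the other edges of $J$, and require that $x$ support a unit flow from $v$ to $w$. This enforces the constraints of exactly those sets $S$ with $\delta(S)\cap J=\{vw\}$, all of which have odd size. With nonnegativity and the degree equations, these flows define a relaxation $\mathcal Q$ of size $O(nm^2)$.

A perfect matching crosses each odd set an odd number of times. If $y(\delta(S))<3$, one of the chosen matchings crosses $S$ exactly once, so $\mathcal Q$ enforces the constraint for $S$. Otherwise $\frac13y(\delta(S))\ge1$. In both cases, $\frac13y+\frac23x$ satisfies the constraint for every $x\in\mathcal Q$. ∎

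*Proof of Proposition 5.2.* For each $v\in V$, add a terminal $v'$ and the arcs $(v,v')$ and $(r,v')$. Let $y$ equal one on the arcs $(r,v')$ and zero elsewhere. Given a $\xi$-local relaxation at $y$, fix $x_{rv'}=0$ and $x_{vv'}=1$ for all $v$. Let $\mathcal Q_0\subseteq\mathbb R^E$ be the resulting section.

Every $x\in\mathcal P$, extended by these values, satisfies the Steiner constraints. Hence $\mathcal P\subseteq\mathcal Q_0$.

For the converse, Definition 2.1 implies that a local relaxation satisfies every constraint that is active at $y$. These include $x_e\ge0$ for $e\in E$. They also include the constraint for $S\cup\{v'\}$ whenever $v\in S\subseteq V$, which reads $\rho_x(S)\ge1$ on the section. Hence $\mathcal Q_0\subseteq\mathcal P$. ∎
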